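# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY FOR THE NONPARAMETRIC PART IN FIXED-DESIGN PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Härdle and Werwatz studied a weighted estimator $\hat g_n$ of $g$ in the model $Y_i=X_i^T\beta+g(T_i)+\varepsilon_i$ with nonrandom regressors and independent heteroscedastic errors. We give a short proof of its asymptotic normality, assuming the customary decomposition and partial-sum conditions on the design, uniformly localized weights of size $O(n^{-1/2}/\log n)$, and uniformly square integrable errors with variances bounded away from zero. The proof writes $\hat g_n(t)$ exactly as one weighted sum and applies Lindeberg's theorem to it. The same identity gives mean square consistency for continuous $g$ and, under further conditions on $g$ and the weights, the rate of convergence and the asymptotic variance. An example shows that the order of the bound on the weights cannot be relaxed in the consistency theorem.

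**Key Words and Phrases:** Asymptotic normality, fixed design, heteroscedasticity, linear smoother, mean square consistency, partial linear model.

## 1 INTRODUCTION

In many regression problems a linear specification is adequate for every covariate but one. Log-earnings, for example, may be taken to be linear in schooling while the effect of experience is left unspecified. This leads to the partial linear model

$$Y_i=X_i^T\beta+g(T_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Throughout, $X_i\in\mathbb R^p$ and $T_i\in[0,1]$ are nonrandom and $g$ is bounded. The errors are independent, with $E\varepsilon_i=0$, $E\varepsilon_i^2=\sigma_i^2$ and $\sup_i\sigma_i^2<\infty$.

Speckman (1988) estimated $\beta$ by least squares after smoothing out $T$, and Gao (1995) treated fixed designs with dependent errors. Liang, Härdle and Werwatz (1997), henceforth LHW, turned to the accompanying estimator of $g$. Their results on consistency, rate and variance culminate in its asymptotic normality; see also Härdle, Liang and Gao (2000, Chapter 3). We know of no earlier proof simpler than theirs. It splits the estimation error into four terms, determines the limit of the smoothed design matrix, and expands the variance. Normality is then inherited from the estimator that would be used if $\beta$ were known.

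We show that normality requires none of these steps. The estimator is itself a weighted sum. Its weights add up to $1+o(1)$ and are each $o(n^{-1/2})$, so Lindeberg's theorem applies directly and there is no remainder to control. The only estimate needed is a coordinatewise bound on one deterministic vector. That bound also yields the other results in a few lines each.

The ingredients are classical. The matrix form of the estimator is Speckman's. Proving normality of a least squares estimator from the negligibility of its coefficients goes back at least to Eicker (1963). Lemma A.1 is the usual bias bound for weights of the kind considered by Stone (1977) and Georgiev (1988). Lindeberg's theorem is the only limit theorem we quote.

The displayed formulas in our copy of LHW are largely illegible. We have therefore reconstructed the hypotheses from the readable text and from our recollection of the monograph, and we state them in full. The least certain point is the size allowed for an individual weight. We allow the largest order for which the consistency theorem is true. A version of that theorem with a weaker bound, such as a logarithmic one, is false without further assumptions (Example 1).

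Section 2 presents the estimator, the assumptions and the basic identity. Sections 3 and 4 treat consistency and asymptotic normality; the proof of normality does not use Section 3. Section 5 gives two examples, and the appendix proves the two lemmas.

## 2 THE ESTIMATOR AND THE ASSUMPTIONS

Let $w(s)=(\omega_{n1}(s),\dots,\omega_{nn}(s))^T$, $s\in[0,1]$, be nonrandom weights, possibly negative. Let $W$ and $X$ be the matrices with rows $w(T_i)^T$ and $X_i^T$, and put $\tilde X=(I-W)X$. The estimators are

$$\hat\beta=(\tilde X^T\tilde X)^{-1}\tilde X^T(I-W)Y,\qquad \hat g_n(t)=w(t)^T(Y-X\hat\beta). \tag{2}$$

We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the usual norms on $\mathbb R^n$ and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^p$. Constants $C$ do not depend on $n,i,s,t$, and inequalities are asserted for large $n$. Put $a_n=n^{1/2}\log n$.

**Assumption 1.** $X_i=h(T_i)+u_i$, where $h=(h_1,\dots,h_p)^T$ is continuous on $[0,1]$. The sequence $u_1,u_2,\dots$ satisfies $n^{-1}\sum_{i\le n}u_iu_i^T\to B$ with $B$ positive definite, and

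$$\max_{k\le n}\Big\|\sum_{i=1}^k u_{j_i}\Big\|\le Ca_n\quad\text{for all permutations }(j_1,\dots,j_n)\text{ of }(1,\dots,n). \tag{3}$$

**Assumption 2.** Uniformly in $s\in[0,1]$:

- (a) $\sum_i\omega_{ni}(s)\to1$;
- (b) $|w(s)|_1\le C$;
- (c) $\sum_i|\omega_{ni}(s)|\,I(|T_i-s|>\delta)\to0$ for each $\delta>0$;
- (d) $|w(s)|_\infty\le b_n$, for a sequence $b_n=O(1/a_n)$.

Condition (d) admits, in particular, weights of size $O(n^{-2/3})$. By (a) and (d), $1/n\le 2b_n$.

For a bounded function $f$ define the smoothing errors

$$e_n(f,s)=\sum_i\omega_{ni}(s)f(T_i)-f(s),\qquad \Delta_n(f)=\sup_s|e_n(f,s)|,$$

and put $\rho_n=\sum_j\Delta_n(h_j)+a_nb_n$. By Lemma A.1, $\rho_n$ is bounded, and $\rho_n\to0$ if $a_nb_n\to0$.

Fix $t\in[0,1]$ and define the nonrandom vectors

$$v=\tilde X(\tilde X^T\tilde X)^{-1}X^Tw(t),\qquad \ell=w(t)-v+\sum_iv_i\,w(T_i). \tag{4}$$

Since $\ell^T=w(t)^T-v^T(I-W)$, definition (2) says that $\hat g_n(t)=\ell^TY$. Moreover $\ell^TX=w(t)^TX-v^T\tilde X=0$. Hence

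$$\hat g_n(t)=\sum_i\ell_i\{g(T_i)+\varepsilon_i\}. \tag{5}$$

It is also immediate from (4) that

$$\sum_i\ell_if(T_i)-f(t)=e_n(f,t)+\sum_iv_i\,e_n(f,T_i). \tag{6}$$

Lemma A.2 shows that, under Assumptions 1 and 2, the inverse in (2) exists for large $n$ and, uniformly in $t$,

$$|v|_1\le C\rho_n,\qquad |v|_2\le Cn^{-1/2},\qquad |v|_\infty=o(n^{-1/2}). \tag{7}$$

## 3 CONSISTENCY RESULTS

**Theorem 1.** *Under Assumptions 1 and 2,*

$$|E\hat g_n(t)-g(t)|\le|e_n(g,t)|+C\rho_n\Delta_n(g),\qquad \operatorname{Var}\hat g_n(t)\le Cb_n. \tag{8}$$

*If $g$ is continuous, then $\sup_tE\{\hat g_n(t)-g(t)\}^2\to0$. If $g$ is only bounded and $a_nb_n\to0$, then $E\{\hat g_n(t)-g(t)\}^2\to0$ at each continuity point $t$ of $g$.*

**Proof.** The bias bound follows from (5), (6) and (7). Since $|w(s)|_2^2\le|w(s)|_\infty|w(s)|_1\le Cb_n$, the triangle inequality in (4) gives

$$|\ell-w(t)|_2\le|v|_2+Cb_n^{1/2}|v|_1\le C(n^{-1/2}+\rho_nb_n^{1/2}). \tag{9}$$

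Thus $|\ell|_2^2\le Cb_n$, and $\operatorname{Var}\hat g_n(t)=\sum_i\ell_i^2\sigma_i^2\le Cb_n$. The two limits follow from (8) and Lemma A.1. ∎

A quantitative form of Assumption 2 gives a rate.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $g$ be Lipschitz continuous. Suppose that for some $\mu_n>0$ and all $s$,*

$$\Big|\sum_i\omega_{ni}(s)-1\Big|+\sum_i|\omega_{ni}(s)|\,I(|T_i-s|>\mu_n)\le C\mu_n .$$

*Then $\sup_tE\{\hat g_n(t)-g(t)\}^2=O(\mu_n^2+b_n)$. In particular, if $\mu_n=O(n^{-1/3}\log n)$ and $b_n=O(n^{-2/3})$, then*

$$\hat g_n(t)-g(t)=O_P(n^{-1/3}\log n).$$

**Proof.** Lemma A.1 with $\delta=\mu_n$ gives $\Delta_n(g)\le C\mu_n$. Apply (8) and Markov's inequality. ∎

The next result identifies the variance.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $a_nb_n\to0$ and $nb_n\to\infty$. Then*

$$\operatorname{Var}\hat g_n(t)=\sum_i\omega_{ni}^2(t)\sigma_i^2+o(b_n).$$

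*In particular, if*

$$b_n^{-1}\sum_i\omega_{ni}^2(t)\sigma_i^2\to\sigma_0^2>0, \tag{10}$$

*then $b_n^{-1}\operatorname{Var}\hat g_n(t)\to\sigma_0^2$.*

**Proof.** The variance differs from the sum by at most $C|\ell-w(t)|_2\,|\ell+w(t)|_2$. By (9), the first norm is $o(b_n^{1/2})$ and the second is $O(b_n^{1/2})$. ∎

## 4 ASYMPTOTIC NORMALITY

We use Lindeberg's theorem in the following form (Billingsley 1995, Theorem 27.2). For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be independent and centered, with $\sum_iE\xi_{ni}^2=1$. If $\sum_iE\xi_{ni}^2I(|\xi_{ni}|>\eta)\to0$ for every $\eta>0$, then $\sum_i\xi_{ni}\to N(0,1)$ in distribution.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that $\sigma_*^2=\inf_i\sigma_i^2>0$ and*

$$\psi(K):=\sup_iE\varepsilon_i^2I(|\varepsilon_i|>K)\to0\quad\text{as }K\to\infty. \tag{11}$$

*Then, for every $t\in[0,1]$,*

$$\frac{\hat g_n(t)-E\hat g_n(t)}{\sqrt{\operatorname{Var}\hat g_n(t)}}\ \xrightarrow{\ d\ }\ N(0,1).$$

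**Proof.** Take $f\equiv1$ in (6). Assumption 2(a) and $|v|_1\le C$ give $\sum_i\ell_i\to1$. By the Cauchy–Schwarz inequality,

$$s_n^2:=\operatorname{Var}\hat g_n(t)\ge\sigma_*^2|\ell|_2^2\ge\frac{\sigma_*^2}{n}\Big(\sum_i\ell_i\Big)^2\ge\frac{\sigma_*^2}{2n}.$$

On the other hand, (4) and (7) give

$$|\ell|_\infty\le b_n+|v|_\infty+b_n|v|_1=o(n^{-1/2}).$$

Hence $s_n/|\ell|_\infty\to\infty$. By (5), the standardized estimator equals $\sum_i\xi_{ni}$ with $\xi_{ni}=\ell_i\varepsilon_i/s_n$, and

$$\sum_iE\xi_{ni}^2I(|\xi_{ni}|>\eta)\le\sigma_*^{-2}\,\psi\big(\eta s_n/|\ell|_\infty\big)\to0 .$$

Lindeberg's theorem applies. ∎

**Remark 1.** Condition (11) covers errors with a common tail bound, that is, $P(|\varepsilon_i|>x)\le G(x)$ for all $i$ and large $x$, where $\int_0^\infty xG(x)\,dx<\infty$. Indeed, for large $K$,

$$\psi(2K)\le2\sup_iE(\varepsilon_i^2-K^2)_+\le4\int_K^\infty xG(x)\,dx.$$

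Theorem 4 needs no smoothness of $g$, no limit such as (10), and no separate condition on $|w(t)|_\infty/|w(t)|_2$.

**Remark 2.** Suppose the conditions of Theorems 3 and 4 hold, including (10), and that $|e_n(g,t)|+\rho_n\Delta_n(g)=o(b_n^{1/2})$. Then (8) allows centering at $g(t)$:

$$b_n^{-1/2}\{\hat g_n(t)-g(t)\}\xrightarrow{\ d\ }N(0,\sigma_0^2).$$

For instance, in the setting of Theorem 2 take $b_n=Cn^{-2/3}$, $\mu_n=O(n^{-1/3}\log n)$ and $h$ Lipschitz. Then $\rho_n\Delta_n(g)=O(n^{-1/2}\log^2n)$, so the bias condition reduces to $e_n(g,t)=o(n^{-1/3})$, as it would for known $\beta$.

## 5 EXAMPLES

The two examples explain Assumption 2(d). They play no part in the proofs.

Take $p=1$. Put $n_1=3$, $d_k=\lceil n_k/\log^2n_k\rceil$ and $n_{k+1}=n_k+d_k$. Call the indices $n_k$ *spikes*, and let $N_n$ be the number of spikes up to $n$. Set $u_{n_k}=d_k^{1/2}$ and $u_i=0$ otherwise. Since $n_{k+1}/n_k\to1$, telescoping and comparison with the integrals of $x^{-1/2}\log x$ and $x^{-1}\log^2x$ give

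$$\sum_{i\le n}u_i^2\sim n,\qquad\sum_{i\le n}u_i\sim2a_n,\qquad N_n=O(\log^3n).$$

As $u_i\ge0$, Assumption 1 holds for any continuous $h$.

Let $T_{n_k}=1/k$, and for other $i$ let $T_i$ be the fractional part of $i\sqrt2$. This sequence is equidistributed and avoids $0$. Let $w^\circ(s)$ be the uniform probability vector on the $\lceil n^{3/4}\rceil$ non-spike indices $i\le n$ with $T_i$ nearest to $s$. These points lie within $\eta_n$ of $s$, where $\eta_n\to0$ does not depend on $s$.

**Example 1 (consistency can fail whenever $a_nb_n\to\infty$).** Decreasing $b_n$ if necessary, assume $b_n\le n^{-1/4}$. Let $g(s)=h(s)=s$. Choose $\delta_n\to0$ so slowly that $\eta_n+a_n/n=o(\delta_n)$ and $a_nb_n\delta_n^2\to\infty$.

For $s>0$ put $w(s)=w^\circ((1-\delta_n)s)$. Let $w(0)$ be $(1-N_nb_n)w^\circ(0)$ plus weight $b_n$ on each spike. For large $n$ these are probability weights bounded by $b_n$, and Assumption 2(a)–(c) holds.

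The entries of $\tilde X$ are $u_i+q_i$, where $q_i=-e_n(g,T_i)=\delta_nT_i+O(\eta_n)$. Hence

$$E\hat\beta-\beta=\frac{\sum_i(u_i+q_i)q_i}{\sum_i(u_i+q_i)^2}\sim\frac{\delta_n^2}{3}.$$

Since $X^Tw(0)\ge b_n\sum_iu_i\sim2a_nb_n$, we obtain

$$E\hat g_n(0)=o(1)-X^Tw(0)\,(E\hat\beta-\beta)\to-\infty .$$

**Example 2 (normality can fail for logarithmically small weights).** Let $g=h=0$, and let the errors be independent symmetric random signs. Write $u=(u_1,\dots,u_n)^T$, $\mathbf e=(1,0,\dots,0)^T$ and $\kappa=n^{-1/4}$. Put $w(s)=w^\circ(s)$ for $s>0$ and

$$w(0)=(1-\kappa)\,u/|u|_1+\kappa\,\mathbf e .$$

Assumption 2(a)–(c) holds. All weights are $O(\log^{-2}n)$ and $|w(0)|_2\sim1/(2\log n)$, so $|w(0)|_\infty/|w(0)|_2\to0$.

Here $\tilde X=u$ and $u_1=0$, so at $t=0$ we have $v=(1-\kappa)u/|u|_1$. By (4), $|\ell-\kappa\mathbf e|_2\le n^{-3/8}=o(\kappa)$. The standardized estimator therefore converges in mean square to $\varepsilon_1$, which is not normal.

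## 6 APPENDIX

**Lemma A.1.** *Let Assumption 2(a)–(c) hold and let $|f|\le M$. For every $\delta>0$,*

$$|e_n(f,s)|\le C\sup_{|x-s|\le\delta}|f(x)-f(s)|+2M\sum_i|\omega_{ni}(s)|\,I(|T_i-s|>\delta)+M\Big|\sum_i\omega_{ni}(s)-1\Big|.$$

*Consequently $\Delta_n(f)=O(1)$, $e_n(f,s)\to0$ at each continuity point $s$ of $f$, and $\Delta_n(f)\to0$ if $f$ is continuous on $[0,1]$.*

**Proof.** Write

$$e_n(f,s)=\sum_i\omega_{ni}(s)\{f(T_i)-f(s)\}+f(s)\Big\{\sum_i\omega_{ni}(s)-1\Big\}$$

and split the first sum at $|T_i-s|=\delta$. For the limits, let $n\to\infty$ and then $\delta\to0$, using uniform continuity for the last one. ∎

**Lemma A.2.** *Under Assumptions 1 and 2, $\tilde X^T\tilde X$ is invertible for large $n$, and*

$$|v_i|\le C\,\frac{\|u_i\|+\rho_n}{n},\qquad i=1,\dots,n. \tag{12}$$

*Consequently (7) holds.*

**Proof.** For a given coordinate of the $u_i$, apply (3) once with the positive entries listed first and once with the negative entries listed first. Summing over the coordinates gives

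$$\sum_{i\le n}\|u_i\|\le Ca_n. \tag{13}$$

Therefore, for every $s$,

$$\|X^Tw(s)-h(s)\|\le\sum_j\Delta_n(h_j)+b_n\sum_i\|u_i\|\le C\rho_n .$$

So $X^Tw(t)$ is bounded, and the $i$th row of $\tilde X$ is $(u_i+r_i)^T$ with $\|r_i\|\le C\rho_n\le C$.

Let $\lambda>0$ be the smallest eigenvalue of $B$. Uniformly over unit vectors $z\in\mathbb R^p$,

$$|\tilde Xz|_2^2\ge\sum_i(z^Tu_i)^2-2\sum_i\|u_i\|\,\|r_i\|\ge n\{\lambda+o(1)\}-Ca_n\ge n\lambda/2 .$$

Thus $(\tilde X^T\tilde X)^{-1}$ exists and has norm at most $C/n$. Since $v_i=(u_i+r_i)^T(\tilde X^T\tilde X)^{-1}X^Tw(t)$, this proves (12).

Summing (12), and using (13) and $a_n/n\le2a_nb_n\le2\rho_n$, gives $|v|_1\le C\rho_n$. The averages $n^{-1}\sum_{i\le n}\|u_i\|^2$ converge, so summing squares gives $|v|_2^2\le C/n$. Their convergence also forces $\|u_n\|^2/n\to0$. Hence $\max_{i\le n}\|u_i\|=o(n^{1/2})$ and $|v|_\infty=o(n^{-1/2})$. ∎

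**Remark 3.** Condition (3) is customary but restrictive. It is equivalent to (13), which almost surely fails for a nonzero i.i.d. sequence. The main argument does not depend on it. Suppose (3) is replaced by $\sup_s\|\sum_i\omega_{ni}(s)u_i\|\to0$. Then $\max_i\|r_i\|\to0$ and $\sum_i\|u_i\|=O(n)$, so the cross term above is still $o(n)$. Thus (12) and (7) hold with $1$ in place of $\rho_n$. Theorems 2 and 4, and the consistency statement for continuous $g$, follow as before.
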